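# Two-Stage Distributionally Robust Linear Optimization with Expectation Constraints and an Uncertain Mean is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage linear optimization problems with continuous variables, fixed recourse and several worst-case expectation constraints, where the distribution is described by its support, mean and covariance. We assume that the covariance is positive definite and that the support is the whole space or is sufficiently wide. If the mean is known, the feasible set is semialgebraic and the problem can be solved exactly. We show that an arbitrarily small uncertainty in the mean destroys this structure. Suppose that there are at least three random variables, and that either the covariance is known or the mean and covariance range over polytopes. Then the feasible sets of bounded instances are exactly the subsets of the unit cube defined by a computably enumerable list of linear inequalities. Consequently, feasibility is undecidable, and so is the optimality of linear decision rules. There is also an instance with rational data and an uncomputable optimal value, on which no computable sequence of safe approximations converges to that value. This last phenomenon cannot occur for strictly feasible instances with compact support and bounded variables.

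## 1 Introduction

Distributionally robust optimization protects a decision against every distribution that is consistent with some partial information. Since the work of Scarf [18], the most common information has been the first two moments. These are usually estimated, so many models let them vary. El Ghaoui et al. [7] placed separate bounds on the mean and on the covariance. Delage and Ye [6] bounded the mean and the second moment about a fixed center. Wiesemann et al. [19] gave a general framework that leads to conic reformulations.

Goh and Sim [8] proposed a model with recourse that combines two features. The covariance is known while the mean lies in a convex set, and worst-case expectations of the recourse variables may appear in the constraints. Building on Ben-Tal et al. [3] and Chen et al. [5], they approximated it by increasingly flexible piecewise-linear decision rules, with the aim of automating its solution. Their work leaves a basic question. Can such approximations be refined until they reach the true optimum, and can one tell when they have reached it?

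The known obstacles concern running time. Bertsimas et al. [4] proved that two-stage problems with known mean and covariance are NP-hard under right-hand side uncertainty. Hardness of this kind is compatible with exact finite reformulations, such as the copositive programs of Hanasusanto and Kuhn [9] for Wasserstein balls. For support and mean information, Leclère [14] characterized the recourse structures for which linear rules are exact for every right-hand side.

The closest undecidability results that we know of use integer variables or an infinite horizon. They include Jeroslow's theorem on quadratic integer programs [13] and a recent result on non-rectangular robust Markov decision processes [20]. Poss et al. [16] proved undecidability for two-stage robust problems with integer decisions and decision-dependent uncertainty, and observed that the continuous version is decidable.

We show that the Goh–Sim model is undecidable, although it is convex and we use only two stages and continuous variables. Our contributions are as follows.

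1. We prove a dichotomy under the Model of Uncertainty of Section 3. If the mean is known, every feasible set is semialgebraic. If it is not, the feasible sets of bounded instances are exactly the effectively closed convex subsets of the unit cube. The second statement needs three or more random variables, and either a known covariance or polytopes of means and covariances.

2. We identify the mechanism. When the mean is uncertain, expectation constraints can force a fully informed decision rule to depend, on a planar region, on one linear form only. Three such forms suffice to impose functional equations on the rule.

3. We answer the question above negatively. Semialgebraic rules can be suboptimal however many pieces they have, no algorithm recognizes when this happens, and no computable hierarchy of upper bounds converges on every instance. We also give conditions under which the optimal value is computable.

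The construction uses several classical tools: moment duality [12], the Diophantine representation of enumerable sets [15], the encoding of polynomials by matrix products from automata theory [17], and self-affine functions as in fractal interpolation [1]. The new step is to realize these objects with moment constraints, chiefly in Proposition 3.

Sections 2 and 3 describe the model. Section 4 states the dichotomy, Section 5 presents the construction, and Section 6 derives the consequences for approximation. Section 7 concludes. Proofs are collected in Appendices A, B and C.

**Notations** Random variables carry a tilde, a prime denotes transposition, $e^i$ is the $i$th unit vector, and $[n]=\{1,\dots,n\}$. A *quadratic* is a polynomial of degree at most two. Norms are Euclidean or spectral unless indicated otherwise. Model data, including the coefficients that define semialgebraic sets, are real algebraic numbers, so that an instance is a finite input. In proofs, $C$ denotes a constant that may change from line to line.

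## 2 Two-Stage Optimization with Expectation Constraints

### 2.1 General Model

Let $\mathbb F$ be a family of distributions on a set $\mathcal W\subseteq\Re^N$. We consider

$$
\begin{array}{rll}
Z^*=\inf\limits_{x,\,y(\cdot)} & c^{0\prime}x\\
\text{s.t.} & c^{l\prime}x+\sup\limits_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\big(d^{l\prime}y(\tilde z)\big)\le b_l & \forall l\in[M]\\
& T(z)x+Uy(z)\le v(z) & \forall z\in\mathcal W,
\end{array}\tag{2.1}
$$

where $x\in\Re^n$, the decision rule $y:\mathcal W\to\Re^m$ is Borel measurable, and $T,v$ are affine. An expectation constraint includes the requirement that the positive part of its integrand is integrable. We call the second group of constraints *pointwise*. The *feasible set* $X$ consists of all $x$ for which some rule satisfies the constraints.

Up to slack variables, this is the two-stage case of [8, Problem (2.2)]. An expectation in the objective is written with an epigraph variable and counts as one of the $M$ constraints.

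### 2.2 Motivation

Several expectation constraints arise whenever one recourse plan must meet several targets, such as a budget on expected cost and limits on expected shortages. Worst-case Conditional Value-at-Risk constraints also have this form [8, Section 2.2]. With one expectation, the recourse can be optimized separately for each $z$. With several, the rule must trade the targets against each other across realizations.

## 3 Model of Uncertainty

Unless stated otherwise,

$$
\mathbb F=\big\{\mathbb P:\ \mathbb P(\tilde z\in\mathcal W)=1,\ \ \mathrm E_{\mathbb P}(\tilde z)\in\hat{\mathcal W},\ \ \mathrm{Cov}_{\mathbb P}(\tilde z)\in\mathcal S\big\},\tag{3.1}
$$

where the three sets are nonempty, convex and semialgebraic, and satisfy the following conditions.

**Mean.** The set $\hat{\mathcal W}$ is compact. We write $\hat z$ for the mean.

**Covariance.** The set $\mathcal S$ is compact and consists of positive definite matrices.

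**Support.** The set $\mathcal W$ is closed and *wide*. This means that for each $\Sigma\in\mathcal S$ it contains every point within distance $4+\sqrt N+2\operatorname{diam}\hat{\mathcal W}$ of $\hat{\mathcal W}$, with distance and diameter measured in the norm $\|\Sigma^{-1/2}z\|$.

The choice $\mathcal W=\Re^N$, $\mathcal S=\{\Sigma\}$ gives the family $\mathbb F_2$ of [8, Theorem 2] without segregation. Boxes $\hat{\mathcal W}$ and $\mathcal S$ give componentwise bounds as in [7].

Let $\Phi(z)=(z,zz')$ and $\mathcal M=\operatorname{conv}\Phi(\mathcal W)$, viewed in the space of pairs consisting of a vector and a symmetric matrix. For a quadratic $q$, let $q[\nu]$ be the affine function with $q(z)=q[\Phi(z)]$.

The uniform distribution on $\hat z+\Sigma^{1/2}\{-1,1\}^N$ has mean $\hat z$ and covariance $\Sigma$. For $(\hat z,\Sigma)$ in or near $\hat{\mathcal W}\times\mathcal S$, its atoms lie in the interior of $\mathcal W$. Hence the moment vectors of $\mathbb F$ form a compact subset of $\operatorname{int}\mathcal M$. We use moment duality [12] in the following form.

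**Lemma 1** *Let $\mathcal W$ be any set, and let $\mathcal C$ be a convex set that meets $\operatorname{int}\mathcal M$. Let $\mathbb G$ consist of the finitely supported distributions on $\mathcal W$ with $\mathrm E\Phi\in\mathcal C$.*

1. *Every point of $\mathcal W$ is an atom of some member of $\mathbb G$.*
2. *If a function $f:\mathcal W\to\Re$ satisfies $\mathrm E_{\mathbb P}f\le b$ for all $\mathbb P\in\mathbb G$, then there is a quadratic $q\ge f$ on $\mathcal W$ with $q[\nu]\le b$ for all $\nu\in\mathcal C$.*

**Proof :** See Appendix A.1.

**Remark :** By part 1, imposing the pointwise constraints almost surely for all $\mathbb P\in\mathbb F$, as in [8], is the same as imposing them on all of $\mathcal W$.

## 4 Feasible Sets of the General Model

### 4.1 Cases with a Finite Reformulation

The first theorem combines moment duality with quantifier elimination. We include it to locate the boundary of the main result.

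**Theorem 1** *In each of the following cases, $X$ is semialgebraic, and $X$ and $Z^*$ can be computed exactly from the data.*

1. *$\mathbb F$ consists of the distributions on a semialgebraic set $\mathcal W$ with $\mathrm E\Phi\in\mathcal C$, where $\mathcal C$ is convex, semialgebraic and meets $\operatorname{int}\mathcal M$. This includes (3.1) when $\hat{\mathcal W}$ is a single point.*
2. *$\mathbb F$ is given by (3.1) and $M\le1$.*

**Proof :** See Appendix A.2.

**Remark :** Subject to its interior condition, case 1 also covers the family of Delage and Ye [6], and an uncertain mean with no covariance information.

### 4.2 Uncertain Mean

We call $X\subseteq[0,1]^n$ an *effectively closed convex set* if some algorithm lists a finite or infinite sequence of integer vectors $(a_0,a)$ such that

$$X=\{x\in[0,1]^n:\ a'x\le a_0\ \text{ for every listed }(a_0,a)\}.$$

We call an instance of (2.1) *bounded* if $X\subseteq[0,1]^n$ and, for some constant $C_0$, every $x\in X$ is feasible with a rule that satisfies $\|y(z)\|\le C_0(1+\|z\|^2)$.

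**Theorem 2** *Let $N\ge3$, and fix any family (3.1) in which $\hat{\mathcal W}$ has more than one point. Assume that either*

*(A) $\mathcal S$ is a single matrix, or*

*(B) $\hat{\mathcal W}$ and $\mathcal S$ are polytopes.*

*Then a set $X\subseteq[0,1]^n$ is the feasible set of a bounded instance of (2.1) if and only if it is an effectively closed convex set. The instance can be chosen with $T$ constant. It can also be chosen with rational data when*

$$N=3,\qquad \mathcal S=\{I\},\qquad \hat{\mathcal W}=[0,1]\times\{0\}^2,\qquad \mathcal W=\Re^3\ \text{ or }\ [-9,9]^3.\tag{4.1}$$

**Proof :** Sufficiency follows from Propositions 4 and 5 below. For necessity, see Appendix A.3.

**Remark :** The covariance is not linear in $\mathbb P$, so (3.1) is not a convex family. Each expectation constraint needs a separate quadratic certificate for each mean. The certificate depends on $\hat z$ but not on $z$, while the rule depends on $z$ but not on $\hat z$. This is a branching quantifier in the sense of Henkin [10], to which quantifier elimination does not apply.

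## 5 Encoding Convex Sets by Expectation Constraints

Throughout this section, $\mathbb F$ satisfies the assumptions of Theorem 2.

### 5.1 Remapping the Uncertainties

An invertible affine change of $z$ preserves the form of (2.1) and the assumptions on $\mathbb F$.

**Proposition 1** *After such a change, $I\in\mathcal S$, the set $\hat{\mathcal W}$ contains a segment $[0,\varepsilon]e^1$ with $\varepsilon>0$, and there is a quadratic $\rho$ with the following properties.*

1. *$\mathrm E\rho=0$ whenever the mean lies in $[0,\varepsilon]e^1$ and the covariance is $I$.*
2. *For every $\mathbb P\in\mathbb F$ with mean $\hat z$ and covariance $\Sigma$,*
$$\operatorname{dist}\big(\hat z,[0,\varepsilon]e^1\big)^2+\min_{\tau\ge0}\big\|\Sigma-I+\tau e^1e^{1\prime}\big\|\le \mathrm E_{\mathbb P}\rho .$$

**Proof :** See Appendix B.1.

We use these coordinates from now on. In case (4.1), no change is needed, and we may take $\varepsilon=1$ and $\rho=0$.

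### 5.2 Quadratic Right-Hand Sides

**Proposition 2** *For every quadratic $q$, there are finitely many constraints of the form (2.1), in a scalar rule $y_q$ and possibly one auxiliary rule, with two properties. Every solution satisfies $y_q\le q$ on $\mathcal W$, and some solution consisting of quadratics has $y_q=q$.*

**Proof :** See Appendix B.2.

We may therefore use quadratics on the right-hand sides of pointwise constraints, with each quadratic $q$ standing for $y_q$.

### 5.3 Example: A Variance which is Linear in the Distribution

For $a\in\{-\tfrac12,\tfrac74,\tfrac12\}$, define

$$\ell(z)=z_1+az_2,\qquad \sigma^2=1+a^2,\qquad \kappa=\sqrt{2+a^2},\qquad J=\{0,\kappa,-\kappa\}.$$

These values of $a$ make $\kappa\in\{\tfrac32,\tfrac94\}$ rational.

Suppose that $\tilde z$ has mean $\mu e^1$ and covariance $I$, and that $\tilde z_3\in J$. Then $\tilde Q=\tilde z_3^2-1$ has mean zero and variance $\sigma^2$. Thus $\tilde\xi=\ell(\tilde z)-\tilde Q$ is an unbiased estimator of the unknown $\mu$. Expanding the equation $\operatorname{Var}(\tilde\xi+\tilde Q)=\sigma^2$ gives

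$$\operatorname{Var}(\tilde\xi)=-2\,\mathrm E(\tilde\xi\tilde Q).\tag{5.1}$$

The right-hand side is the expectation of a fixed function of $\tilde z$. An expectation constraint can therefore express $|\mathrm Ef|\le C\operatorname{Var}(\tilde\xi)$. This restricts the rule $f$ along each level set of $\xi$, but leaves it free to vary between level sets.

### 5.4 Rules which Depend on One Linear Form

We now remove the assumption $\tilde z_3\in J$ by penalization. Put $\gamma=a^2/\sigma^2$ and $s(z)=(\ell(z)+1)/\varepsilon$. For $j\in J$, define the affine functions

$$\delta_j=z_3-j,\qquad L_j=j^2-1+2j\delta_j,\qquad \xi_j=\ell-(j^2-1)-\gamma j\delta_j,$$

and the quadratic $p_j=-\xi_jL_j+K(\delta_j^2+\rho)$. Consider the following constraints on scalar rules $f,g,p$:

$$
\begin{array}{ll}
p\le p_j & \forall j\in J\\
g\ge0,\qquad |f|\le C_1\big(g+z_3^2+(s-t)^2\big) & \forall t\in\{0,1\}\\
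\sup\limits_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}(\pm f+g-C_2\,p)\le0 .
\end{array}\tag{5.2}
$$

Let $\mathcal D_a=\{z:\ z_3=\dots=z_N=0,\ s(z)\in[0,1],\ |z_2|\le4\varepsilon/9\}$.

**Proposition 3** *We have $\mathcal D_a\subseteq\mathcal W$. For every $\Lambda>0$, there are positive integers $K,C_1,C_2$ such that the following hold.*

1. *Every solution of (5.2) satisfies $g=0$ and $f=\theta(s)$ on $\mathcal D_a$, for some function $\theta:[0,1]\to\Re$ with $\theta(0)=0$.*
2. *Let $\theta\in C^2(\Re)$ vanish outside $(0,1)$, with $|\theta|,|\theta'|,|\theta''|\le\Lambda$. Then (5.2) has a solution, of at most quadratic growth uniformly in $\theta$, such that on $\mathcal W$*
$$|f-\theta(s)|\le C_1(g+z_3^2),\qquad \min\{1,\operatorname{dist}(s,[0,1])^2\}\le g+z_3^2 .\tag{5.3}$$

**Proof :** See Appendix B.3.

### 5.5 Matrix Products

For integer matrices $A_1,\dots,A_r\in\mathbb Z^{D\times D}$, a vector $w\in\mathbb Z^D$, and an affine map $\pi:\Re^n\to\Re^D$ with integer coefficients, consider the set

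$$\big\{x\in[0,1]^n:\ w'A_{i_1}\cdots A_{i_k}\pi(x)\ge0\quad\forall k\ge0,\ \forall i_1,\dots,i_k\in[r]\big\}.\tag{5.4}$$

**Proposition 4** *Every effectively closed convex set has the form (5.4).*

**Proof :** See Appendix B.4.

We store all the products in (5.4) as values of one function on $[0,1]$. Let $\alpha=1/(4r+2)$, and choose a rational $\lambda>0$ with $\lambda r\alpha^{-2}\max_i\|A_i\|<1$. Define

$$\psi_0(t)=t,\quad \alpha_0=1,\quad B_0=I;\qquad \psi_i(t)=\alpha(t+2i-1),\quad\alpha_i=\alpha,\quad B_i=\lambda A_i\quad(i\in[r]).$$

Let $s_1,s_2,s_3$ be the functions $s$ for $a=-\tfrac12,\tfrac74,\tfrac12$ respectively. They satisfy $9s_3=5s_1+4s_2$.

Introduce $\Re^D$-valued rules $f^1$, $f^2$ and $f^{3,0},\dots,f^{3,r}$. Give each scalar component its own copy of (5.2), using $s_1$, $s_2$ or $s_3$ according to the first superscript. Let $G$ be $z_3^2$ plus the sum of all the rules $g$ in these copies. Finally, impose $x\in[0,1]^n$ and the pointwise constraints

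$$
\begin{array}{ll}
\|5B_if^1+4\alpha_if^2-f^{3,i}\|_\infty\le C_3\big((s_2-\psi_i(s_1))^2+G\big) & i=0,\dots,r\\
\|f^2\|_\infty\le C_3\big((s_2-\psi_i(0))^2+G\big) & i=0,\dots,r\\
\|f^2-\pi(x)\|_\infty\le C_3\big((s_2-\tfrac34)^2+G\big)\\
-w'f^2\le C_3G .
\end{array}\tag{5.5}
$$

**Proposition 5** *For suitable integers $\Lambda$ and $C_3$, these constraints form a bounded instance with constant $T$ and feasible set (5.4). Its data are rational in case (4.1). In every solution, the restriction of $f^2$ to a certain segment is a function $H:[0,1]\to\Re^D$ satisfying*

$$H\big(\psi_{i_1}\circ\dots\circ\psi_{i_k}(\tfrac34)\big)=\lambda^kA_{i_1}\cdots A_{i_k}\pi(x)\qquad\forall k\ge0,\ \forall i_1,\dots,i_k\in[r].\tag{5.6}$$

**Proof :** See Appendix B.5.

## 6 Limits of Tractable Approximations

### 6.1 Reformulations, Bounds and Decision Rules

**Theorem 3** *Fix a family $\mathbb F$ that satisfies the assumptions of Theorem 2.*

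1. *There is a bounded instance with $n=2$ for which no algorithm decides whether a given rational $x$ is feasible. Its feasible set is not semialgebraic, even with arbitrary real coefficients.*
2. *There is a feasible bounded instance with $n=1$ whose optimal value is uncomputable. Every computable sequence of rational upper bounds on this value has infimum strictly greater than $Z^*$.*
3. *There is a computable sequence of instances with $Z^*\in\{0,1\}$ for which no algorithm decides which value occurs. In each of them the zero rule attains the value $1$, and no semialgebraic rule does better.*
4. *For every nonempty effectively closed convex set $X$, the set $X\times\{0\}$ is the set of optimal first-stage decisions of an instance with complete recourse and strictly feasible expectation constraints.*

*In case (4.1), all these instances have rational data.*

**Proof :** See Appendix C.1.

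**Remark 1:** Part 1 excludes exact finite representations of the feasible set by linear, second-order cone, semidefinite or copositive constraints, since all of these define semialgebraic sets. Part 2 applies to every automated hierarchy of safe approximations, whether or not it uses decision rules.

**Remark 2:** The linear, segregated and bi-deflected rules of [8] are semialgebraic, as are polynomial rules. They continue to give valid bounds. By part 3, it is undecidable whether any one of these classes is optimal for a given instance.

### 6.2 Strictly Feasible Problems

By parts 1 and 4, regularity does not make exact optimality decidable. It does allow the optimal value to be approximated. For $\delta>0$, let $\hat{\mathcal W}_\delta\subseteq\hat{\mathcal W}$ be a finite $\delta$-net of algebraic points. Let $Z_\delta$ be the value of (2.1) when the mean is restricted to $\hat{\mathcal W}_\delta$.

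**Proposition 6** *Let $\mathbb F$ be given by (3.1) with $\mathcal W$ compact. Suppose that the pointwise constraints include finite bounds on $x$ and $y$, and that some solution satisfies all expectation constraints strictly. Then*

$$Z_\delta\le Z^*\le Z_\delta+C\delta$$

*for a constant $C$ that depends on the instance, and $Z^*$ is a computable real number.*

**Proof :** See Appendix C.2.

## 7 Conclusions

Under the assumptions of Theorem 2, we have determined exactly which feasible sets a bounded two-stage instance can have. With a known mean they are semialgebraic. With an uncertain mean, every effectively closed convex set occurs. For modeling, this separates two specifications that look alike. Convex bounds on the second moment about a fixed center keep the problem decidable, whereas bounds on the covariance about an unknown mean need not.

Our proof does not cover $N\le2$, narrow supports, or the one-sided condition $\mathrm{Cov}\preceq\Sigma$. It also uses many expectation constraints, and we do not know whether $M=2$ suffices.

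## References

[1] M. F. Barnsley. Fractal functions and interpolation. *Constructive Approximation*, 2:303–329, 1986.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

[4] D. Bertsimas, X. V. Doan, K. Natarajan, and C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35(3):580–602, 2010.

[5] X. Chen, M. Sim, P. Sun, and J. Zhang. A linear decision-based approximation approach to stochastic programming. *Operations Research*, 56(2):344–357, 2008.

[6] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58(3):595–612, 2010.

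[7] L. El Ghaoui, M. Oks, and F. Oustry. Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research*, 51(4):543–556, 2003.

[8] J. Goh and M. Sim. Distributionally robust optimization and its tractable approximations. *Operations Research*, 58(4):902–917, 2010. Numbering refers to the July 2009 manuscript.

[9] G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research*, 66(3):849–869, 2018.

[10] L. Henkin. Some remarks on infinitely long formulas. In *Infinitistic Methods*, pages 167–183. Pergamon, 1961.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[12] K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197, 1962.

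[13] R. G. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. *Operations Research*, 21(1):221–224, 1973.

[14] V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.

[15] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[16] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[17] A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[18] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209. Stanford University Press, 1958.

[19] W. Wiesemann, D. Kuhn, and M. Sim. Distributionally robust convex optimization. *Operations Research*, 62(6):1358–1376, 2014.

[20] The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

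## Appendix A Proofs of Reformulations

We use two standard facts.

- **Quantifier elimination [2].** A set defined by a first-order formula over the ordered field of reals is semialgebraic. If the coefficients are algebraic, a quantifier-free description can be computed, and so can an algebraic point of the set when it is nonempty.
- **Measurable selection.** For a fixed matrix $A$, the least-norm point of $\{y:Ay\le h\}$ is a continuous function of $h$ wherever this polyhedron is nonempty. Hence a Borel right-hand side admits a Borel solution whenever it admits any solution.

### A.1 Proof of Lemma 1

Take $\nu^\circ\in\mathcal C\cap\operatorname{int}\mathcal M$ and $z\in\mathcal W$. For small $\tau>0$, we can write $\nu^\circ=\tau\Phi(z)+(1-\tau)\nu$ with $\nu\in\mathcal M$. This proves part 1.

For part 2, consider the convex set of pairs $(\mathrm E_{\mathbb P}\Phi,t)$, where $\mathbb P$ is finitely supported on $\mathcal W$ and $t\le\mathrm E_{\mathbb P}f$. It is disjoint from $\mathcal C\times(b,\infty)$. So there are $(\lambda_0,\lambda)\ne0$ and $\beta$ such that $\lambda_0t-\langle\lambda,\nu\rangle$ is at most $\beta$ on the first set and at least $\beta$ on the second.

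Clearly $\lambda_0\ge0$. If $\lambda_0=0$, the nonzero functional $-\langle\lambda,\cdot\rangle$ attains its maximum over $\mathcal M$ at the interior point $\nu^\circ$, which is impossible. We may thus take $\lambda_0=1$, and $q=\beta+\langle\lambda,\Phi\rangle$ has the required properties. ∎

### A.2 Proof of Theorem 1

In case 1, Lemma 1 and measurable selection show that $x\in X$ if and only if there are quadratics $q_1,\dots,q_M$ such that

- $c^{l\prime}x+q_l[\nu]\le b_l$ for all $l$ and all $\nu\in\mathcal C$;
- for every $z\in\mathcal W$, some $y\in\Re^m$ satisfies $T(z)x+Uy\le v(z)$ and $d^{l\prime}y\le q_l(z)$ for all $l$.

This is a first-order formula. The same argument allows a different set $\mathcal C$ for each constraint.

In case 2, solvability of the pointwise constraints is a first-order condition on $x$. Nothing more is needed if $M=0$, or if some $y$ has $Uy\le0$ and $d^{1\prime}y<0$. Otherwise,

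$$Q(x,z)=\min\{d^{1\prime}y:\ T(z)x+Uy\le v(z)\}$$

is semialgebraic, is finite where the constraints are solvable, and is attained by a Borel rule. By Lemma 1, the remaining condition is that for every moment vector $\nu$ of $\mathbb F$ there is a quadratic $q\ge Q(x,\cdot)$ on $\mathcal W$ with $c^{1\prime}x+q[\nu]\le b_1$. This is again first-order. ∎

### A.3 Proof of Necessity in Theorem 2

Take a bounded instance, with $C_0$ an integer. Let $X_k$ be the set of $x\in[0,1]^n$ with the following property. On every set of at most $k$ points of $\mathcal W$, there is a function $y$ that satisfies the growth bound, the pointwise constraints, and the expectation constraints for all $\mathbb P\in\mathbb F$ supported on that set.

The set $X_k$ has a first-order definition that is computable from $k$. It is an intersection of projections of compact convex sets, and so it is compact and convex. Clearly $X\subseteq X_k$.

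Conversely, let $x\in\bigcap_kX_k$. The functions that obey the growth bound form a compact space in the product topology. Each condition above is closed and involves finitely many points. By compactness, one function $y$ on $\mathcal W$ satisfies all of them. It need not be measurable, so we replace it.

For each $l$ and each moment vector $\nu$ of $\mathbb F$, Lemma 1 gives a quadratic $q_{l,\nu}\ge d^{l\prime}y$ with $c^{l\prime}x+q_{l,\nu}[\nu]\le b_l$. The function $u_l=\inf_\nu q_{l,\nu}$ is finite and upper semicontinuous on $\mathcal W$, hence Borel. Select a Borel rule that satisfies the pointwise constraints and $d^{l\prime}y\le u_l$ for all $l$. This rule is feasible, so $X=\bigcap_kX_k$.

Finally, enumerate all integer triples $(k,a_0,a)$ with $k\ge1$, and list $(a_0,a)$ whenever quantifier elimination shows that $a'x\le a_0$ on $X_k$. A compact convex set is the intersection of the rational half-spaces that contain it. The listed inequalities therefore define $X$. ∎

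## Appendix B Proofs of the Encoding

### B.1 Proof of Proposition 1

All the choices below can be made algebraic.

**Case (A).** Choose a line in the affine hull of $\hat{\mathcal W}$ through a relative interior point $z^\circ$. Choose coordinates in which $\mathcal S=\{I\}$ and the line meets $\hat{\mathcal W}$ in $[0,\varepsilon]e^1$. Let $\hat{\mathcal W}$ contain the closed relative ball of radius $r_0$ about $z^\circ$.

For $\hat z\in\hat{\mathcal W}$, put $z^\perp=\hat z-\hat z_1e^1$, which is parallel to the affine hull. If $z^\perp\ne0$, then $\bar z=z^\circ-r_0z^\perp/\|z^\perp\|$ lies in $\hat{\mathcal W}$, and

$$\frac{r_0\hat z+\|z^\perp\|\bar z}{r_0+\|z^\perp\|}\in[0,\varepsilon]e^1 .$$

Hence $\operatorname{dist}(\hat z,[0,\varepsilon]e^1)\le\|z^\perp\|\operatorname{diam}\hat{\mathcal W}/r_0$, and this also holds when $z^\perp=0$. The quadratic $\sum_{i\ge2}(z_i^2-1)$ has expectation $\|z^\perp\|^2$. A large multiple of it serves as $\rho$.

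**Case (B).** Choose an edge of $\hat{\mathcal W}$, with direction $d$. Project $\mathcal S$ along $dd'$ and choose a vertex of the image. Its preimage is a face of $\mathcal S$ of the form $\{\Sigma^\circ-\tau dd':0\le\tau\le\tau_0\}$. Choose coordinates in which $\Sigma^\circ=I$ and the edge is $[0,\varepsilon]e^1$.

A functional that exposes the vertex gives a symmetric matrix $\Gamma$ with $\Gamma_{11}=0$, such that $\langle\Gamma,\Sigma-I\rangle$ is nonnegative on $\mathcal S$ and vanishes exactly on the face. Let $\chi$ be an affine function that is nonnegative on $\hat{\mathcal W}$ and vanishes there exactly on the edge. On a polytope, the distance to a face is at most a constant times any affine function that exposes it in this way [11].

The function $\hat z'\Gamma\hat z$ is Lipschitz on $\hat{\mathcal W}$ and vanishes on the edge. Therefore $|\hat z'\Gamma\hat z|\le C'\chi(\hat z)$ for some integer $C'$, and

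$$\mathrm E\big(\tilde z'\Gamma\tilde z-\operatorname{tr}\Gamma+(C'+1)\chi(\tilde z)\big)\ \ge\ \langle\Gamma,\Sigma-I\rangle+\chi(\hat z).$$

The left-hand side is zero when $\hat z$ is on the edge and $\Sigma=I$. Since $\hat{\mathcal W}$ is bounded, a large multiple of this quadratic serves as $\rho$. ∎

### B.2 Proof of Proposition 2

The argument adapts the tangency condition in Scarf's bound [18]. Let $(\hat z,\Sigma)$ maximize the expectation of $q$ over $\hat{\mathcal W}\times\mathcal S$, with value $b$. Let $\mathbb P^*$ be uniform on the points $z^i$ of $\hat z+\Sigma^{1/2}\{-1,1\}^N$.

Suppose that $q_0$ is a quadratic for which $y_{q_0}$ has already been constructed, and that $q+q_0$ is convex. Let $t_i$ be the tangent plane of $q+q_0$ at $z^i$, and impose

$$y_q+y_{q_0}\ge t_i\quad\forall i,\qquad \sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}(y_q)\le b .$$

The choice $y_q=q$, $y_{q_0}=q_0$ is feasible.

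For any solution, Lemma 1 gives a quadratic $\bar q\ge y_q$ with $\mathrm E_{\mathbb P^*}\bar q\le b=\mathrm E_{\mathbb P^*}q$. Since $\bar q+q_0\ge t_i$ on $\mathcal W$, we have $\bar q(z^i)\ge q(z^i)$, and so equality holds at every $z^i$. These points are interior to $\mathcal W$, so the gradients of $\bar q$ and $q$ agree there as well. The points affinely span $\Re^N$, which forces $\bar q=q$. Thus $y_q\le q$.

For convex $q$, apply this with $q_0=y_{q_0}=0$. For general $q$, apply it with $q_0$ a large integer multiple of $\|z\|^2$. In case (4.1), all coefficients can be chosen rational if those of $q$ are. ∎

### B.3 Proof of Proposition 3

#### B.3.1 Proof of Part 2

For $j\in J$, the number $Q=j^2-1$ is $-1$ or $\sigma^2$. It satisfies $jQ=\sigma^2j$ and $Q^2=\sigma^2+a^2Q$. For any real $\mu$, write $\eta=\xi_j-\mu$. Squaring $\ell-\mu=(\eta+\gamma j\delta_j)+Q$ gives the identity

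$$(\ell-\mu)^2-\sigma^2=2\eta L_j+a^2L_j+(\eta+\gamma j\delta_j)^2-4j\delta_j\eta .\tag{B.1}$$

We also have $z_3^2-1=L_j+\delta_j^2$.

Let $j=j(z)$ minimize $p_j(z)$, with ties broken in a fixed order, and drop the subscript $j$. Define

$$p=\min_{j\in J}p_j,\qquad f=-\theta(\xi/\varepsilon)L,\qquad g=\delta^2+\operatorname{dist}(\xi/\varepsilon,[0,1])^2 .$$

These rules are Borel and have at most quadratic growth. The estimates that follow hold for any measurable choice of $j(z)$, so their constants $C$ do not depend on $K$.

*Pointwise constraints.* If $j=0$, then $L=-1$ and $\xi=\varepsilon s$. Hence $f=\theta(s)$ and $g\ge\operatorname{dist}(s,[0,1])^2$. If $j\ne0$, then

$$g+z_3^2\ge\delta^2+z_3^2\ge\kappa^2/2\ge1,\qquad |f-\theta(s)|\le C(1+|\delta|).$$

This proves (5.3) for large $C_1$. Since $|\theta(s)|\le\Lambda(s-t)^2/2$ for $t\in\{0,1\}$, the pointwise constraints of (5.2) also hold for large $C_1$.

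*Expectation constraints.* Fix $\mathbb P\in\mathbb F$, and put

$$\mu=\mathrm E\ell,\qquad \bar\rho=\mathrm E\rho,\qquad \omega=\sigma^2-\operatorname{Var}\ell,\qquad \mathcal E=\mathrm E(\eta^2+\delta^2)+\bar\rho+|\omega| .$$

The number $\mu$ is bounded uniformly over $\mathbb F$. Proposition 1 gives

$$|\mathrm E(\tilde z_3^2-1)|\le\bar\rho,\qquad \omega\ge-\sigma^2\bar\rho,\qquad \operatorname{dist}(\mu,[0,\varepsilon])^2\le\sigma^2\bar\rho .$$

In particular, $|\mathrm EL|\le\bar\rho+\mathrm E\delta^2$ and $\omega\ge|\omega|-2\sigma^2\bar\rho$. Taking expectations in (B.1),

$$-2\mathrm E(\eta L)=\omega+a^2\mathrm EL+\mathrm E\big((\eta+\gamma j\delta)^2-4j\delta\eta\big).$$

The last integrand lies between $\eta^2/2-C\delta^2$ and $C(\eta^2+\delta^2)$. It follows that

$$|\mathrm E(\eta L)|\le C\mathcal E,\qquad -\mathrm E(\eta L)\ge\tfrac12|\omega|+\tfrac14\mathrm E\eta^2-C(\mathrm E\delta^2+\bar\rho).$$

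For $K$ large enough, we therefore have

$$\mathrm Ep=-\mu\mathrm EL-\mathrm E(\eta L)+K(\mathrm E\delta^2+\bar\rho)\ge\mathcal E/4 .\tag{B.2}$$

By Taylor's theorem,

$$\theta(\xi/\varepsilon)=\theta(\mu/\varepsilon)+\theta'(\mu/\varepsilon)\eta/\varepsilon+R,\qquad |R|\le C\min\{\eta^2,|\eta|\}.$$

Since $|L|\le C(1+|\delta|)$, we get $|RL|\le C(\eta^2+\delta^2)$. Together with the bounds on $\mathrm EL$ and $\mathrm E(\eta L)$, this gives $|\mathrm Ef|\le C\mathcal E$. Also $\operatorname{dist}(\xi,[0,\varepsilon])\le|\eta|+\operatorname{dist}(\mu,[0,\varepsilon])$, so $\mathrm Eg\le C\mathcal E$. By (B.2), the expectation constraints hold for large $C_2$.

#### B.3.2 Proof of Part 1

Complete $(\ell/\sigma,z_3)$ to orthonormal linear coordinates $(\ell/\sigma,z_3,u)$, where

$$u(z)=\big((z_2-az_1)/\sigma,\ z_4,\dots,z_N\big).$$

Write $[t,j,u]$ for the point with $\ell=t+j^2-1$, $z_3=j$ and last block $u$. Let $\mathcal U$ be the set of $u$ that lie within distance $\sqrt N+2\varepsilon$ of $u(\mu e^1)$ for every $\mu\in[0,\varepsilon]$.

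A point $z\in\mathcal D_a$ equals $[\varepsilon s(z),0,u(z)]$. Since $\sigma<9/4$,

$$\|u(z)-u(\mu e^1)\|=\big|a(\mu-\varepsilon s+1)/\sigma+\sigma z_2\big|\le1+2\varepsilon .$$

Hence $u(z)\in\mathcal U$.

Fix a solution of (5.2). Let $\mathbb P$ be finitely supported on $\mathcal W\cap\{z_3\in J\}$, with covariance $I$ and mean $\mu e^1$, where $\mu\in[0,\varepsilon]$. Put $\tilde Q=\tilde z_3^2-1$ and $\tilde\eta=\ell(\tilde z)-\tilde Q-\mu$. Use $p\le p_j$ with $j=z_3$, together with $\mathrm E\rho=0$ and (5.1). This gives $\mathrm Ep\le\mathrm E\tilde\eta^2/2$, and therefore

$$|\mathrm E_{\mathbb P}f|+\mathrm E_{\mathbb P}g\le\tfrac12C_2\,\mathrm E_{\mathbb P}\tilde\eta^2 .\tag{B.3}$$

*Test distributions.* Fix $u^1,u^2\in\mathcal U$ and $\mu\in[0,\varepsilon]$. For small real $h$, construct $\mathbb P_h$ as follows.

- Let $\tilde z_3$ take each of the values $\pm\kappa$ with probability $1/(2\kappa^2)$, and the value $0$ otherwise.
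- Toss an independent fair coin. On heads, draw $\tilde\eta$ independently and uniformly from $\{0,h,-h\}$. On tails, put $\tilde\eta=\big(\sqrt{1-2h^2/(3\sigma^2)}-1\big)\tilde Q$.
- Independently draw $\tilde u$ from a finitely supported law, not depending on $h$, on the ball of radius $\sqrt N+2\varepsilon$ about $u(\mu e^1)$. Choose this law with mean $u(\mu e^1)$, identity covariance, and atoms at $u^1$ and $u^2$. It exists by Lemma 1 applied to the ball, whose radius exceeds $\sqrt{N-2}$.

Let $\mathbb P_h$ be the law of $[\mu+\tilde\eta,\tilde z_3,\tilde u]$. Under it, $\ell$ has mean $\mu$, is uncorrelated with $\tilde z_3$, and has variance

$$\tfrac12(\sigma^2+2h^2/3)+\tfrac12(\sigma^2-2h^2/3)=\sigma^2 .$$

So $\mathbb P_h$ has mean $\mu e^1$ and covariance $I$. For small $h$, both $|\ell-\mu|/\sigma$ and $|z_3|$ are at most $9/4$ on its support. The support thus lies within distance $4+\sqrt N+2\varepsilon$ of $\mu e^1$, and hence in $\mathcal W$. In particular, $\mathcal D_a\subseteq\mathcal W$.

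Taking $h=0$ in (B.3) shows that $g[\mu,0,u]=0$ for all $\mu\in[0,\varepsilon]$ and $u\in\mathcal U$. The pointwise constraints then give

$$f[0,0,u]=f[\varepsilon,0,u]=0\qquad\forall u\in\mathcal U.\tag{B.4}$$

*Independence of $u$.* Define

$$\Delta_j(t)=f[t,j,u^1]-f[t,j,u^2],\qquad \Theta(t)=\frac{\Delta_\kappa(t)+\Delta_{-\kappa}(t)-2\Delta_0(t)}{2\kappa^2}.$$

For $j\in J$, the expression

$$\Delta_j(\mu+h)-\Delta_j(\mu)-h\,\Theta(\mu)\tag{B.5}$$

is the integral of $f$ against a signed measure whose weights are at most $2$ in absolute value.

This measure annihilates quadratics. Indeed, for a quadratic, the difference between its values at $u^1$ and $u^2$ is affine in $(\ell,z_3)$, and $\Theta$ is the coefficient of $\ell$.

Each point charged by the measure has $\mathbb P_h$-mass at least some $\beta>0$ that does not depend on $h$. Adding $\beta/2$ times the measure to $\mathbb P_h$ therefore gives another probability distribution with the same first two moments. Under both distributions, $|\tilde\eta|=O(|h|)$. Applying (B.3) to both and subtracting shows that (B.5) is $O(h^2)$.

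Thus all three functions $\Delta_j$ are differentiable at every $\mu\in[0,\varepsilon]$, with the same derivative $\Theta(\mu)$. The definition of $\Theta$ now gives $\Theta'=0$, so $\Delta_0$ is affine on $[0,\varepsilon]$. By (B.4), it vanishes identically. Hence $f[\varepsilon s,0,u]$ does not depend on $u\in\mathcal U$, and this value defines $\theta(s)$. Finally, $\theta(0)=0$ by (B.4). ∎

### B.4 Proof of Proposition 4

The Davis–Putnam–Robinson–Matiyasevich theorem [15] states that every computably enumerable subset of $\mathbb N^k$ is the projection of the set of zeros in $\mathbb N^r$ of an integer polynomial $P$, for some $r\ge k$. Here $\mathbb N$ includes zero.

Apply it to the set of pairs $(a^+,a^-)\in\mathbb N^{n+1}\times\mathbb N^{n+1}$ for which $a^+-a^-$ is listed. For $\nu=(a^+,a^-,\dots)\in\mathbb N^r$, define

$$\pi_x(\nu)=(a_0^+-a_0^-)-\sum_{i=1}^n(a_i^+-a_i^-)x_i+P(\nu)^2\sum_{i=0}^n(a_i^++a_i^-).$$

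Let $x\in[0,1]^n$. If $P(\nu)\ne0$, then $P(\nu)^2\ge1$, and so $\pi_x(\nu)\ge0$. At the zeros of $P$, the conditions $\pi_x(\nu)\ge0$ are exactly the listed inequalities. So $x\in X$ if and only if $\pi_x\ge0$ on $\mathbb N^r$.

Identify $\Re^D$, through the monomial basis, with the polynomials in $\nu$ up to a degree large enough to include every $\pi_x$. Let $\pi(x)$ be the coefficient vector of $\pi_x$. Let $A_i$ represent the substitution $\nu_i\mapsto\nu_i+1$, and let $w$ represent evaluation at zero. Then

$$w'A_{i_1}\cdots A_{i_k}\pi(x)=\pi_x(e^{i_1}+\dots+e^{i_k}),$$

and these arguments range over all of $\mathbb N^r$. ∎

### B.5 Proof of Proposition 5

#### B.5.1 Lemma: Comparing Three Functions

**Lemma 2** *Let $k,l$ be positive integers, and let $F_1,F_2,F_3$ be arbitrary real functions such that*

$$|kF_1(s)+lF_2(t)-F_3(ks+lt)|\le C(s-t)^2\qquad\forall s,t\in[0,1].$$

*Then $F_1-F_2$ is constant on $[0,1]$.*

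**Proof :** Let $[t_0,t_0+h]\subseteq[0,1]$. Take $s=t_0+ih/k$ and $t=t_0+jh/l$, with $0\le i<k$ and $0\le j<l$. The pairs $(s+h/k,t)$ and $(s,t+h/l)$ give the same argument of $F_3$. Hence

$$\big|k\big(F_1(s+h/k)-F_1(s)\big)-l\big(F_2(t+h/l)-F_2(t)\big)\big|\le2Ch^2 .$$

Average over $i$ and $j$. Both sums telescope, so the increment of $F_1-F_2$ over $[t_0,t_0+h]$ is at most $2Ch^2$ in absolute value. Subdividing intervals shows that every increment is zero. ∎

#### B.5.2 Every Feasible Point Lies in (5.4)

Fix a solution. On the plane $z_3=\dots=z_N=0$, the functions $s_1,s_2$ are affine coordinates, with $s_2-s_1=9z_2/(4\varepsilon)$. The square $(s_1,s_2)\in[0,1]^2$ therefore lies in all three sets $\mathcal D_a$. By Proposition 3, on this square

$$G=0,\qquad f^1=\theta^1(s_1),\qquad f^2=\theta^2(s_2),\qquad f^{3,i}=\theta^{3,i}(s_3),$$

and $\theta^1(0)=0$.

Substitute $s_1=s$ and $s_2=\psi_i(t)$ in the first line of (5.5). Then $s_3$ is a function of $5s+4\alpha_it$. After clearing denominators, Lemma 2 applies to each component. It shows that $B_i\theta^1-\theta^2\circ\psi_i$ is constant on $[0,1]$. The second line of (5.5) gives $\theta^2(\psi_i(0))=0$, so the constant is zero.

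The case $i=0$ gives $\theta^1=\theta^2$. Call this function $H$. It is the restriction of $f^2$ to the diagonal of the square. The remaining cases and the last two lines of (5.5) give

$$H(\psi_i(t))=B_iH(t),\qquad H(\tfrac34)=\pi(x),\qquad w'H(t)\ge0\qquad\forall t\in[0,1].\tag{B.6}$$

Induction yields (5.6), and the last inequality shows that $x$ lies in (5.4).

#### B.5.3 Every Point of (5.4) is Feasible

Let $x$ lie in (5.4). Fix a smooth function $\varphi:\Re\to[0,1]$ with compact support in $(\tfrac12,1)$ and $\varphi(\tfrac34)=1$. Define

$$H(t)=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k\in[r]}\varphi\big((\psi_{i_1}\circ\dots\circ\psi_{i_k})^{-1}(t)\big)\,B_{i_1}\cdots B_{i_k}\pi(x).$$

By the choice of $\lambda$, the series converges in $C^2(\Re)$, with a bound that is uniform in $x$.

The intervals $\psi_i([0,1])$, $i\in[r]$, are disjoint and lie in $(0,\tfrac12)$. A term with first index $i$ is supported in the $i$th interval, and the term with $k=0$ is supported in $(\tfrac12,1)$. It follows that $H$ vanishes outside $(0,1)$ and satisfies (B.6). Moreover, $H'(\tfrac34)=0$, and $H$ and $H'$ vanish at each $\psi_i(0)$.

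Put

$$\theta^1=\theta^2=H,\qquad \theta^{3,i}(s)=(5+4\alpha_i)B_iH\!\left(\frac{9s-4\psi_i(0)}{5+4\alpha_i}\right).$$

The argument of $H$ in $\theta^{3,i}$ equals $t$ exactly when $s=(5t+4\psi_i(t))/9$. So all these functions vanish outside $(0,1)$. Let $\Lambda$ bound them and their first two derivatives, uniformly in $x$. Take the rules given by part 2 of Proposition 3.

Consider

$$R_i(s_1,s_2)=5B_iH(s_1)+4\alpha_iH(s_2)-\theta^{3,i}\big((5s_1+4s_2)/9\big).$$

At the point $(t,\psi_i(t))$, with $t\in[0,1]$, the first relation in (B.6) and its derivative give

$$R_i=0,\qquad \partial_1R_i=0,\qquad \partial_2R_i=4\alpha_iH'(\psi_i(t))-4B_iH'(t)=0 .$$

Since $R_i$ and its second derivatives are bounded on $\Re^2$,

$$\|R_i\|_\infty\le C\Big((s_2-\psi_i(s_1))^2+\min\{1,\operatorname{dist}(s_1,[0,1])^2\}\Big).$$

By (5.3), the minimum is at most $G$, and each rule differs from its function $\theta$ by at most $C_1G$. So the first line of (5.5) holds on all of $\mathcal W$ for large $C_3$. The second and third lines follow from (5.3) and Taylor's theorem at $\psi_i(0)$ and $\tfrac34$. The fourth follows from (5.3) and $w'H\ge0$.

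All constants are uniform in $x$, and all rules have at most quadratic growth, so the instance is bounded. The variable $x$ appears only with constant coefficients. In case (4.1), every quadratic used has rational coefficients, so Appendix B.2 produces rational data. ∎

## Appendix C Proofs of Limits of Approximation

### C.1 Proof of Theorem 3

Let $\mathcal H$ be a computably enumerable set of positive integers that is not decidable, such as the halting set.

**Part 1.** For each $k\in\mathcal H$, list an integer multiple of the inequality

$$x_2-\frac{2x_1}k+\frac1{k^2}\ge\frac1{k^2(k+1)^2}.$$

At $x^i=(1/i,1/i^2)$, the left-hand side equals $(1/i-1/k)^2$. So the inequality fails at $x^i$ exactly when $i=k$. The resulting set $X$ contains $x^k$ if and only if $k\notin\mathcal H$, and Theorem 2 realizes $X$ as a feasible set.

If $X$ were semialgebraic, the set $\{t:(t,t^2)\in X\}$ would be a finite union of points and intervals. Then $\mathcal H$ would be finite or cofinite, and hence decidable.

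**Part 2.** Let $\Omega=\sum_{k\in\mathcal H}4^{-k}$. Arbitrarily accurate approximations of $\Omega$ would decide $\mathcal H$, so $\Omega$ is uncomputable. An enumeration of $\mathcal H$ gives rational lower bounds that increase to $\Omega$. Hence $[\Omega,1]$ is an effectively closed convex set. Minimizing $x$ over it gives $Z^*=\Omega$.

If a computable sequence of upper bounds had infimum $\Omega$, we could run it alongside the lower bounds and compute $\Omega$ to any accuracy.

**Part 3.** Apply Proposition 5 with $r=D=1$, $A_1=-1$, $w=0$ and $\pi\equiv1$, and fix $x=0$. This system is feasible. By (5.6), in every solution $H$ takes the values $(-\lambda)^k$ along the strictly decreasing iterates of $\tfrac34$ under $\psi_1$. A semialgebraic function cannot change sign infinitely often, so the system has no semialgebraic solution.

Join this system, using separate rules, to the instance of part 1 with $x$ fixed at $x^k$. The joint system has no first-stage variables and no semialgebraic solution. It is feasible if and only if $k\notin\mathcal H$.

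Now introduce a variable $t\in[0,1]$, multiply every right-hand side by $1-t$, and minimize $t$. This is an instance of (2.1), computable from $k$. At $t=1$, the zero rule is feasible. At $t<1$, a rule $y$ is feasible if and only if $y/(1-t)$ solves the joint system. Thus $Z^*=0$ if $k\notin\mathcal H$ and $Z^*=1$ otherwise, while semialgebraic rules always give the value $1$.

**Part 4.** Take an instance with feasible set $X$. Introduce a scalar rule $y_0\ge0$ and a first-stage variable $t\ge0$. Relax each original pointwise constraint by $y_0$ and each expectation constraint by $t$. Add the constraint $\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}(y_0)\le t$, and minimize $t$.

The relaxed pointwise constraints can be met for any right-hand side, so the recourse is complete. Any original solution, with $y_0=0$ and $t=1$, satisfies the expectation constraints strictly. At $t=0$, part 1 of Lemma 1 forces $y_0=0$ on $\mathcal W$. So the optimal set is $X\times\{0\}$. ∎

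### C.2 Proof of Proposition 6

Clearly $Z_\delta\le Z^*$. Since $x$ is bounded, it suffices to prove the other inequality for small $\delta$.

There is $r_0>0$ such that $\mathcal M$ contains the closed ball of radius $r_0$ about every moment vector of $\mathbb F$. Let $\mathbb P\in\mathbb F$ have moment vector $\nu$. Replace its mean by a nearest point of $\hat{\mathcal W}_\delta$, keeping the covariance. The resulting moment vector $\nu_\delta$ satisfies $\|\nu_\delta-\nu\|\le C'\delta$ for a constant $C'$.

Put $\tau=C'\delta/r_0$. The vector $\nu+(\nu_\delta-\nu)/\tau$ lies in $\mathcal M$, so it is the moment vector of some distribution $\mathbb Q$ on $\mathcal W$. The mixture $(1-\tau)\mathbb P+\tau\mathbb Q$ has moment vector $\nu_\delta$. Since $y$ is bounded, any solution of the problem defining $Z_\delta$ violates the expectation constraints of (2.1) by at most $C\delta$.

Mixing such a solution with the strictly feasible one, with weight $O(\delta)$ on the latter, restores feasibility at a cost of $O(\delta)$. This proves the inequality.

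For a fixed mean, the moment conditions are convex. Writing each expectation constraint once for each point of $\hat{\mathcal W}_\delta$, we can compute $Z_\delta$ as in Appendix A.2. The net itself can be found by quantifier elimination. Hence $Z^*$ is computable. ∎
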